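# Minimax Regression under an Unknown Nonlinear Differential Equation for Data with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential equation can stabilize a regression estimate when the design is sparse. In applications the equation is often nonlinear, has unknown coefficients and holds only approximately. We determine the minimax risk in this situation. Suppose that $g'=F(x,g)+R'$, where $F$ is any rational function of degree at most $d$, and the accumulated model error $R$ has Hölder smoothness $s$ with constant $\delta$. No bound is placed on the coefficients of $F$, on its Lipschitz constant, or on $g$. For every design of $n$ points and noise level $\sigma$, one estimator that does not know $F$, $d$, $s$ or $\delta$ has mean squared error of order at most

$$\frac{\sigma^2d^2}{n}\log\Big(e+\frac n{d^2}\Big)+\big(d^{|s-1|}\delta\big)^{\frac2{2s+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+1}}.$$

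Truncated at $\sigma^2$, this is the exact minimax order for equally spaced data, simultaneously in $n$, $\sigma$, $\delta$ and $d\ge2$. The proof replaces Grönwall's inequality with a sharp bound on how often two approximate solutions can cross. The upper bound extends to transcendental growth laws. No such result holds for second-order equations.

## 1 Introduction

A growth curve is often known to follow a differential equation (DE), at least roughly. A parametric fit uses this knowledge fully but suffers when the equation is wrong. A nonparametric fit is safer but discards the information. Methods between these extremes raise a basic question: how much accuracy does an imperfect equation with unknown coefficients provide?

Ding and Wu (2014) placed DE constraints inside local polynomial regression (Fan and Gijbels, 1996). Ge and Braun (2025) developed this idea for sparse designs, observing that a first-order equation leaves a single local parameter to estimate. Their bias and variance theorems assume a known, exact, linear equation and a smooth positive design density. Later papers consider misspecified exponential models and known nonlinear equations (Ge and Braun, 2026a,b). Ramsay et al. (2007) fit the curve and the coefficients together, and Hooker (2009) represents lack of fit by a forcing function.

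Existing risk bounds rely on linearity or on quantitative control of the equation. Doumèche (2026) obtains minimax rates for imperfect, known, linear equations with constant coefficients. Zhu and Mirzaei (2020) and Schötz (2024) treat unknown nonlinear equations with bounded derivatives. The closest work is that of Goldenshluger and Nemirovski (1997) and Nemirovski (2000), continued by Harchaoui et al. (2018). They show that an unknown linear equation with constant coefficients, however large, costs only logarithmic factors. Their methods use shift invariance and regularly spaced observations.

We prove a result of this kind for nonlinear, time-varying equations of first order and arbitrary designs, and it is sharp up to constants. We also show that the restriction to first order is necessary.

### 1.1 Approximate DE-Constrained Regression Model

We observe

$$y_i=g(x_i)+\varepsilon_i,\qquad 0\le x_1\le\dots\le x_n\le1, \tag{1}$$

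and measure error by $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$. For $s>0$, put $k=\lceil s\rceil-1$ and

$$[R]_s=\sup_{x\ne x'}\frac{|R^{(k)}(x)-R^{(k)}(x')|}{|x-x'|^{s-k}}.$$

A rational function $F(x,y)=P/Q$ has degree at most $d$ if $P$ and $Q$ have total degree at most $d$. For an integer $d\ge1$ and $\delta\ge0$, let $\mathcal G(d,s,\delta)$ consist of the continuous functions on $[0,1]$ that satisfy

$$g(x)=\int_0^xF(u,g(u))\,du+R(x),\qquad [R]_s\le\delta, \tag{2}$$

for some such $F$ whose denominator does not vanish on the graph of $g$.

For $s=1$, condition (2) says that $|g'-F(x,g)|\le\delta$ almost everywhere. Larger $s$ describes a smooth forcing function, and $s<1/2$ admits Brownian forcing. Exact solutions have $\delta=0$. Exponential, logistic, Allee, Riccati and Michaelis–Menten equations are all included.

### 1.2 Logistic Growth Model

The difficulty is already present for $g'=\lambda g(1-g)+r(x)$. Let $\ell(x)=1/\{1+e^{-\lambda(x-x_0)}\}$, with $0<x_0<1$. The curves $0$ and $\ell(x)-\ell(0)$ have the same initial value, and both satisfy the equation with $|r|\le2\lambda e^{-\lambda x_0}$. For large $\lambda$ they end almost one unit apart. A negligible model error can therefore decide whether and when growth begins, and no perturbation bound on solutions is uniform in $\lambda$.

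Nevertheless, our results give risk of order at most

$$\sigma^2\log(en)/n+(\sigma^2\delta/n)^{2/3}$$

whenever $|r|\le\delta$. This holds uniformly over the growth rate, the carrying capacity, the initial value and the design.

### 1.3 The Outline of the Paper

Section 2 defines the estimator. Section 3 states the deterministic inequality behind its analysis. Section 4 gives the risk bounds, and Section 5 constructs the examples that make them sharp. Section 6 discusses limitations. Proofs are in Appendix A.

## 2 DE-Constrained Penalized Regression

Fix an integer $S\ge1$, as large as desired. Throughout, $s\in[1/S,S]$, and $c,C$ denote positive constants that depend only on $S$ unless stated otherwise. Define

$$\Delta=d^{|s-1|}\delta,\qquad N=\Big(\frac{n\Delta^2}{\sigma^2}\Big)^{\frac1{2s+1}},\qquad D_n(d,s,\delta)=\min\Big\{n,\ d^2\log\Big(e+\frac n{d^2}\Big)+N\Big\}. \tag{3}$$

The quantity $D_n$ will be the effective number of parameters of the model.

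Let $\mathcal M$ be the finite set of triples $\mu=(d,s,\delta)$ for which $d,N\in\{1,\dots,n\}$ and $s$ is a multiple of $1/(S\lceil\log(en)\rceil)$. Write $D_\mu=D_n(\mu)$ and $\rho_\mu=\sigma\sqrt{D_\mu/n}$. Choose a maximal subset $\mathcal S_\mu$ of $\mathcal G(\mu)$ whose members are more than $\rho_\mu$ apart in $\|\cdot\|_n$. The estimator $\widehat g$ is obtained by minimizing

$$\sum_{i=1}^n\{y_i-h(x_i)\}^2+\Lambda\sigma^2D_\mu\qquad\text{over }\mu\in\mathcal M,\ h\in\mathcal S_\mu, \tag{4}$$

where $\Lambda$ is a sufficiently large constant depending on $S$. The minimum exists because every ball contains finitely many candidates.

Selection among nets is a standard device (Birgé, 2006). The new point is that a penalty as small as (4) suffices, although it ignores the size of the coefficients and the roughness of the fitted curve.

## 3 Oscillation of Approximate Solutions

For a function $w$ and $t>0$, let $A_t(w)$ be the largest length of an increasing sequence of points at which $w$ is alternately at least $t$ and at most $-t$.

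**Theorem 1 (Oscillation Inequality)** For all $g,h\in\mathcal G(d,s,\delta)$ and all $t>0$,

$$A_t(g-h)\le C\Big\{d^2+\Big(\frac{d^{|s-1|}\delta}{t}\Big)^{1/s}\Big\}. \tag{5}$$

The two curves may obey different equations, with different forcing functions.

For exact solutions, bounds that depend only on the degree go back to Khovanskii (1991), and Karpinski and Macintyre (1997) used such bounds in learning theory. The classical argument needs the curve to follow the vector field exactly. Under arbitrarily small forcing, two solutions can cross infinitely often, and Section 1.2 shows that the forcing can be amplified without limit. Theorem 1 says that this amplification can produce only a limited number of visible oscillations.

The proof rests on a dichotomy. Let $F$ and $G$ be the two right-hand sides. Away from the curves $F_y=0$ and $F=G$, the solutions can pass each other in only one direction, unless forcing is spent. Near these curves, repeated passing requires round trips across thin bands that follow the curves. Each round trip uses either a definite amount of forcing or a reversal of the field across the band, and the reversals can be counted algebraically.

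## 4 Finite-Sample Properties

We use the following assumptions for model (1).

(I) The design is fixed and arbitrary. Gaps, clusters and ties are allowed.

(II) The errors are independent, with $\mathrm E\,e^{u\varepsilon_i}\le e^{u^2\sigma^2/2}$ for all real $u$, and $\sigma>0$ is known.

(III) For the lower bounds, the errors are independent $N(0,\sigma^2)$.

### 4.1 Upper and Lower Bounds on the Risk

**Theorem 2 (Adaptive Risk Bound)** Under (I) and (II), for every function $g$,

$$\mathrm E\|\widehat g-g\|_n^2\le C\inf_{d,s,\delta}\ \inf_{h\in\mathcal G(d,s,\delta)}\Big\{\|g-h\|_n^2+\frac{\sigma^2}nD_n(d,s,\delta)\Big\}.$$

In particular, the risk is at most $C\sigma^2D_n(d,s,\delta)/n$ on every class $\mathcal G(d,s,\delta)$.

**Theorem 3 (Minimax Lower Bound)** Under (III), with $x_i=i/n$, for all $n\ge1$, $d\ge2$, $\delta\ge0$ and $\sigma>0$,

$$\inf_{\widetilde g}\ \sup_{g\in\mathcal G(d,s,\delta)}\mathrm E\|\widetilde g-g\|_n^2\ge c\,\frac{\sigma^2}nD_n(d,s,\delta).$$

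For $\delta=0$ the same bound holds for every design with $n$ distinct points.

**Remark.** For fixed $d$, the risk exceeds the order of the classical Hölder risk, which corresponds to $F=0$, only by an additive term of order $\sigma^2\log(en)/n$. The nonparametric term has no logarithm. As $d$ grows, the dynamics magnify the model error by the factor $d^{|s-1|}$. This factor is needed even for a known equation, and it disappears exactly when $s=1$.

**Theorem 4 (Failure at Second Order)** Assume (III).

(a) For every design with distinct points and every $\delta>0$, there is a $\lambda>0$ for which the minimax risk is at least $c\sigma^2$ over the solutions of the known equation

$$g''=\lambda^2(g-2g^3/\sigma^2)+r(x),\qquad |g|\le2\sigma,\qquad\max_{0\le j\le S}\|r^{(j)}\|_\infty\le\delta.$$

(b) For Lebesgue-almost every design, the minimax risk is at least $c\sigma^2$ over the exact solutions of $g''=-\lambda^2g$ with $|g|\le\sigma$ and $\lambda$ unknown.

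At second order, either nonlinearity or irregular spacing is thus enough to rule out a useful bound that is uniform in the coefficients.

### 4.2 Least Squares, Prediction and Other Growth Laws

**Corollary 1 (Joint Least Squares)** Assume (I), (II), $s>1/2$ and $g\in\mathcal G(d,s,\delta)$. The least-squares fit over the closure of $\{(h(x_i))_{i\le n}:h\in\mathcal G(d,s,\delta)\}$ has risk at most $C_s\sigma^2D_n(d,s,\delta)/n$, where $C_s$ depends only on $s$.

Fitting the equation and the curve together therefore needs no regularization of the coefficients.

**Corollary 2 (Prediction under Any Design Distribution)** Let $(x_i,y_i)$ be independent and identically distributed, with $|y_i|\le\sigma$ and regression function $g\in\mathcal G(d,s,\delta)$. There is an estimator $\widetilde g$, depending on $(d,s,\delta,\sigma)$, such that for every design distribution $P_X$ on $[0,1]$,

$$\mathrm E\int(\widetilde g-g)^2\,dP_X\le C\sigma^2D_n(d,s,\delta)/n.$$

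**Corollary 3 (Transcendental Growth Laws)** Let $\mathcal F$ be a family of continuous functions on $[0,1]\times\mathcal Y$, where $\mathcal Y$ is an interval. Suppose the family is definable in an o-minimal expansion of the real field. For $\mathcal Y$-valued curves satisfying (2) with some $F\in\mathcal F$, inequality (5) holds with $d=1$ and a constant depending on $\mathcal F$ and $S$. Under (I) and (II), an estimator that does not know $F$, $s$ or $\delta$ has risk at most

$$C_{\mathcal F,S}\Big\{\frac{\sigma^2\log(en)}n+\delta^{\frac2{2s+1}}\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+1}}\Big\}.$$

By Wilkie (1996), definability holds for any fixed formula built from arithmetic operations, exponentials and logarithms, with finitely many unrestricted parameters. This covers the Gompertz, Richards and von Bertalanffy laws and the quasi-exponential law $g'=\lambda g^\alpha$, all with unknown exponents where these occur.

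### 4.3 Theoretical Comparison with Earlier Results

| Source | Equation | Knowledge of the equation | Design | Conclusion |
|---|---|---|---|---|
| Ge and Braun (2025, 2026b) | First order, exact | Known | Smooth positive density | Asymptotic pointwise bias and variance |
| Zhu and Mirzaei (2020) | Nonlinear, exact | Unknown, with bounded derivatives | Fixed | Rates under those bounds |
| Goldenshluger and Nemirovski (1997) | Linear, constant coefficients, approximate | Unknown, unrestricted coefficients | Regular | Optimal up to logarithms |
| Doumèche (2026) | Linear PDE, constant coefficients, approximate | Known | Bounded density | Minimax rates |
| Theorems 2 and 3 | First order, nonlinear, approximate | Unknown, unrestricted coefficients | Arbitrary | Adaptive, with worst-case risk sharp up to constants |

Table 1: Summary of guarantees for DE-constrained regression. Rows two to four allow higher-order equations, which Theorem 4 excludes under our assumptions.

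## 5 Least Favourable Examples

The factor $d^{|s-1|}$ has different causes on the two sides of $s=1$. Put $K=\max(1,\lfloor d/6\rfloor)$ and let $b$ be a positive multiple of $K$. We construct a rational function $f(y)$ of degree at most $d$ and curves $\gamma_\omega$ on $[0,11b]$, indexed by $\omega\in\{0,1\}^b$, with two properties.

(H1) $\big[\gamma_\omega-\int_0^{\cdot}f(\gamma_\omega)\big]_s\le CK^{-|s-1|}$.

(H2) There are $b$ non-overlapping blocks of length 7, outside which $\gamma_\omega$ does not depend on $\omega$. On block $i$ it depends only on $\omega_i$. The two versions differ by at most 1 on the block, and by exactly 1 on its middle unit interval.

For $d<6$, take $f=0$ and sums of smooth flat-topped bumps. Examples 1 and 2 treat $d\ge6$.

**Example 1. Rough Forcing and a Ratchet ($s\le1$)**

Choose a polynomial $p$ of degree at most $3K$ that vanishes at $0,1/K,\dots,1$ and equals $1$ and $-1$ at the two trisection points of each cell $[j/K,(j+1)/K]$. Put $f=4p/(1+p^2)$. Then $|f|\le2$, and $f$ takes both values $\pm2$ in each cell.

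Let a curve cross a cell in either direction at speed 4, pausing at the two trisection points for a total time $3/(4K)$. The passage takes time $1/K$. The motion contributes at most $1/(2K)$ in absolute value to $\int f(\gamma)$. The pauses can contribute any amount in $[-3/(2K),3/(2K)]$. We can therefore make the integral equal to the displacement $\pm1/K$, so that $R=\gamma-\int f(\gamma)$ returns to its starting value.

When $\omega_i=0$, let the curve rest at 0. When $\omega_i=1$, let it climb to 1 during $[2,3]$, rest during $[3,4]$ and descend during $[4,5]$, with time measured from the start of the block. Then $R$ is 6-Lipschitz and vanishes at all multiples of $1/K$. Hence $[R]_s\le6K^{s-1}$, and (H1) and (H2) hold.

**Example 2. Smooth Forcing and Bottlenecks ($s>1$)**

Put $\kappa=K^{1-s}/4$, $p(y)=\prod_{j=0}^K(y-j)$ and $f=p^2/(p^2+w^2)$. Choose $w>0$ so small that $f\ge1/2$ at distance at least $\kappa$ from the equilibria $0,\dots,K$. Let $\beta$ be a smooth probability density with compact support in $(0,1)$. We solve $\gamma'=f(\gamma)+r$. A *kick* of mass $a$ is a translate of the forcing $2a\beta(2x)$, and it lasts half a unit of time.

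A curve in $[j-\kappa,j]$ can be landed exactly on the equilibrium $j$ by a kick of mass in $[0,\kappa]$. Indeed, mass 0 leaves it at or below $j$, mass $\kappa$ takes it to $j$ or above, and the final value is continuous in the mass.

To move from $j$ to $j+1$, give a kick of mass $\kappa$. Since $0\le f\le1$, the curve then lies in $[j+\kappa,j+1]$. After two unforced time units it lies in $[j+1-\kappa,j+1]$, and we land it. This move is monotone and takes time 3. In block $i$, make the move during $[0,3]$ if $\omega_i=1$ and during $[4,7]$ otherwise.

After every $K$ blocks, reset the curve from $K$ to 0. A translate of the forcing $-2\beta(x/K)$ takes it into $[-K,0]$ in time $K$. After a further unforced time $2K$ it lies in $[-\kappa,0]$, and we land it. The cycle fits into time $11K$, and (H2) holds.

Each kick and each reset contributes a Hölder seminorm of at most $CK^{1-s}$ to $R=\int r$. The forcings have disjoint supports, so the total seminorm is at most twice the largest one. This proves (H1). One expensive reset thus pays for $K$ nearly free choices of timing.

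**Example 3. Exact Solutions with Many Spikes**

Let $d\ge9$, $m=\lfloor d/3\rfloor$ and $4\ell<m^2$. For a set $I$ of at most $\ell$ indices, consider

$$u(x)=\sum_{i\in I}\frac{a_iw^2}{w^2+(x-x_i)^2}.$$

Then $u'=A/B$, where $A$ and $B>0$ are polynomials of degree less than $m^2$. We can write $A(x)=\widetilde A(x,x^m)$ and $B(x)=\widetilde B(x,x^m)$, with $\widetilde A,\widetilde B$ of degree less than $m$ in each variable. The equation

$$g'=\lambda mx^{m-1}+\frac{\widetilde A(x,g/\lambda)}{\widetilde B(x,g/\lambda)},\qquad g(0)=u(0),$$

has degree at most $d$. The function $v=g-\lambda x^m$ satisfies $v'=(\widetilde A/\widetilde B)(x,x^m+v/\lambda)$. As $\lambda\to\infty$, the right side converges to $u'(x)$ uniformly for bounded $v$. So the solution exists on $[0,1]$ for large $\lambda$, and $v\to u$ uniformly.

Now take $w$ small. On a design with distinct points, any finite set of $\ell$-sparse vectors can be approximated by exact solutions, up to the common shift $\lambda x^m$. For $2\le d<9$ the same holds with $\ell=1$ and no shift, since a single spike solves $u'=-2(x-x_i)u/\{w^2+(x-x_i)^2\}$.

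## 6 Discussion

The emphasis of Ge and Braun (2025) on first-order equations has a precise justification. An approximate first-order law gives an optimal transition from nearly parametric to nonparametric accuracy, and neither stiffness nor a sparse design can spoil the guarantee. Both can spoil it at second order.

Ge and Braun (2026b) report that joint fitting of a logistic curve and its growth rate deteriorates as the curve steepens, and they attribute this to optimization. Corollary 1 supports that explanation, since the global least-squares fit has a risk bound that does not depend on steepness.

The results have three main limitations. First, (4) is not an efficient algorithm, and we do not claim that local kernel estimators attain its risk. Second, the loss is averaged over the design. No uniform pointwise bound is possible inside a gap, because a spike from Example 3 can be hidden there. Third, the dependence on $d$ is proved sharp for rational equations. For polynomial equations the upper bound still holds, but the best power of $d$ may be smaller.

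## Appendix A: Proof of Theorems

### A.1 Proof of Theorem 1

A solution of a square system of equations is *nondegenerate* if the Jacobian is nonsingular there. We use the two-homogeneous Bézout bound (Morgan and Sommese, 1987). Suppose that $a+b$ polynomials have degree at most $D$ in a group of $a$ variables and at most $E$ in the remaining $b$ variables. Then they have at most $\binom{a+b}aD^aE^b$ nondegenerate common zeros.

The following lemma uses Khovanskii's Rolle argument, with the two degrees tracked separately. Applying Bézout's theorem on each strip would give $D^2m$, which is too large for (5).

**Lemma 1** Let $U,W$ be polynomials in $(x,y,\theta)\in\mathbb R^{2+p}$, of degree at most $D\ge2$ in $(x,y)$ and at most $E\ge2$ in $\theta$. Let $I_1,\dots,I_m$ be disjoint bounded open intervals, and let $\theta_1,\dots,\theta_m\in\mathbb R^p$. The number of nondegenerate solutions of $U(x,y,\theta_j)=W(x,y,\theta_j)=0$ in $I_j\times\mathbb R$, summed over $j$, is at most $C_{p,E}(D^2+Dm)$.

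*Proof.* We prove the same bound for any system $\Phi=0$ of $r+2$ such polynomials in the unknowns $(x,y,\theta^1,\dots,\theta^r)$. Over $I_j$, the other coordinates of $\theta$ are fixed at those of $\theta_j$. We use downward induction on $r$. For $r=p$ the system does not depend on $j$, and Bézout's bound gives $C_{p,E}D^2$.

Assume the claim for $r+1$, and let $\theta^{r+1}$ vary. The finitely many solutions to be counted persist when $\Phi=0$ is replaced by $\Phi=\tau$ for small $\tau$. By Sard's theorem, we can choose one $\tau$ for which every set $\mathcal C_j=\{\Phi=\tau\}\subset\mathbb R^{r+3}$ is a smooth curve on which $\Phi$ has full rank.

Choose an open ball that contains all counted solutions and whose boundary sphere is transverse to each $\mathcal C_j$. Shrink each $I_j$ slightly, losing no counted solution, so that the walls $x\in\partial I_j$ are also transverse to $\mathcal C_j$. Consider the components of $\mathcal C_j$ inside the ball and over $I_j$.

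Let $J$ be the Jacobian determinant of $\Phi$ in the original unknowns. The signed maximal minors of the derivative of $\Phi$ form a nonvanishing tangent field on $\mathcal C_j$, whose $\theta^{r+1}$-component is $\pm J$. At consecutive counted solutions on a component, $\theta^{r+1}$ has the same value and $J\ne0$. Hence $J$ takes both signs between them. For one small generic $\tau'$, each such gap therefore contains a nondegenerate solution of $\Phi=\tau$, $J=\tau'$. The degrees of $J$ are at most $(r+2)D$ and $(r+2)E$, so the induction hypothesis bounds the total number of gaps.

It remains to add one solution for each component that is not a closed loop. Such a component has an endpoint on the sphere or on a wall, and each endpoint serves at most two components. The points on the sphere are bounded by the induction hypothesis, with the sphere as the extra equation. On a wall $x$ is fixed, so Bézout's bound gives at most $(r+2)DE^{r+1}$ points. There are $2m$ walls. ∎

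Now fix $g,h$, with right-hand sides $F,G$, and fix $t>0$. Put

$$M=d^2+(\Delta/t)^{1/s},\qquad L=C_0d,\qquad\eta=t/(3L),$$

where the integer $C_0\ge3$ is chosen in Step 4. It suffices to prove that $A_{9t}(g-h)\le CM$.

**Step 1: splitting the forcing.** We find $m$ equal intervals $I_j$, polynomials $q_j$ of degree less than $S$, and an absolutely continuous function $z$ such that

$$|z-g|\le\eta,\qquad z'=F(x,g)+q_j(x)+a(x)\ \text{ a.e. on }I_j,\qquad dm\le CM,\qquad\int_0^1|a|\le CMt. \tag{6}$$

If $s\le1$, take $m=1$ and $q_1=0$. Let $\bar R$ interpolate $R$ linearly on $\nu=1+\lfloor(\delta/\eta)^{1/s}\rfloor$ equal intervals. Put $z=g-R+\bar R$ and $a=\bar R'$. Then $|z-g|\le\delta\nu^{-s}\le\eta$, and

$$\int|a|\le\nu\eta\le\eta+t(3L)^{1/s-1}(\delta/t)^{1/s}\le CMt.$$

If $s>1$, take $z=g$ and $m=1+\lfloor\{\delta/(dt)\}^{1/s}\rfloor$. Let $q_j$ be a Taylor polynomial of $R'$ of degree $k-1$ on $I_j$. Then $|a|\le\delta m^{1-s}\le dmt$, and $dm\le d+(\Delta/t)^{1/s}\le M$.

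The same construction for $h$ gives $\tilde z,\tilde q_j,\tilde a$ on the same intervals.

**Step 2: three algebraic curves.** A change in $F$ that is sufficiently small on the graph of $g$ can be absorbed into $a$. First replace $P/Q$ by $PQ/(Q^2+\tau)$, with $\tau>0$ small, which removes all real poles. Then add $\tau_0+\tau_1y+\tau_2y^2$, with small coefficients. Treat $G$ in the same way, and put $F_j=F+q_j$ and $G_j=G+\tilde q_j$.

Over $I_j$, let $U$ denote any of the three *types*

$$F_y,\qquad G_y,\qquad F_j-G_j.$$

Both $U$ and $(U,U_y)$ are submersions as functions of the added coefficients. By the parametric form of Sard's theorem, these coefficients can be chosen so that zero is a regular value of both maps on $\mathbb R^2$, for every type and every $j$. Each set $\{U=0\}$ is then a smooth curve. Its *folds*, the points where also $U_y=0$, are nondegenerate solutions of $U=U_y=0$. In particular, the curve contains no vertical line.

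After positive denominators are cleared, all functions counted below are polynomials of degree at most $Cd$ in $(x,y)$. They depend on $j$ only through the coefficient vector $\theta_j$ of $(q_j,\tilde q_j)$, and they have degree at most 2 in that vector. By Lemma 1 and (6), there are at most $CM$ folds in all the open strips together.

Choose $Y>\|g\|_\infty+\|h\|_\infty+10t$ so that no curve contains a line $y=\pm Y$. An *arc* is a component of $\{U=0,\ U_y\ne0\}$ in the open rectangle $I_j\times(-Y,Y)$. It is the graph of a bounded analytic semialgebraic function $\varphi$ on an open interval. Each arc starts at a fold or at one of at most $Cd$ points on the boundary of its rectangle. At most two arcs of one type start at any point. Hence there are at most $CM$ arcs.

For a fixed real $\zeta$, consider on each arc the functions

$$U(x,\varphi+\zeta),\qquad F_y(x,\varphi+\zeta),\qquad\psi(x,\zeta):=F_j(x,\varphi+\zeta)-\varphi', \tag{7}$$

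and their counterparts for $G$. *Their isolated zeros, summed over all arcs, number at most $CM$.*

To see this, use $\varphi'=-U_x/U_y$ to write each function as a polynomial $W(x,\varphi,\theta_j)$ times a nonvanishing factor. Near an isolated zero, the analytic function $W(x,\varphi(x),\theta_j)$ takes one of the values $\pm\tau$ with nonzero derivative, for every small $\tau>0$. Any finite set of isolated zeros therefore yields as many nondegenerate solutions of the two systems $U=0$, $W=\pm\tau$. Lemma 1 applies to both.

**Step 3: selecting separated arcs.** Fix a type $U$. The *event times* are the endpoints of the $I_j$, the endpoints of the domains of the arcs, and the isolated zeros of $U(x,\varphi+t)$ on the arcs. There are at most $CM$ of them.

For two arcs of this type, the relation $|\varphi-\tilde\varphi|<t$ can change only at an isolated zero of $U(x,\varphi+t)$ on the lower arc $\varphi$. So the relation is constant between event times.

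Moving from left to right, maintain a maximal collection of arcs at mutual vertical distance at least $t$. At an event time, discard the arcs that end, and the lower arc of each selected pair whose distance drops below $t$. Then extend the collection to a maximal one.

A *guide* is an arc restricted to the open interval between its selection and its discarding. Every discard is charged to the end of an arc or to an isolated zero on it. Doing this for all three types gives the following properties.

- There are at most $CM$ guides.
- Away from event times, each point of the three curves with $|y|<Y$ is within vertical distance $t$ of a guide.
- Any point of the plane is within vertical distance $4t$ of at most 27 guides.

**Step 4: counting band crossings.** Each guide $\varphi$ has two *bands*, in which $\zeta=y-\varphi(x)$ lies in $[3t,4t]$ or in $[-4t,-3t]$. A *crossing* is a minimal closed time interval during which $z-\varphi$ passes from one edge of a band to the other. We show that there are at most $CM$ crossings in total.

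Successive crossings of a band have opposite directions. Pair them into *round trips*, which are closed time intervals with disjoint interiors. At most one crossing per band is left over.

Divide the $\zeta$-range of each band into $L$ closed *windows* of width $3\eta$. A *mark* is an isolated zero in $x$ of $\psi(x,\zeta)$ or of $\psi_\zeta(x,\zeta)=F_y(x,\varphi+\zeta)$, where $\zeta$ is the edge of a window. The same $2(L+1)$ edge values serve every guide. By the count for (7), there are at most $CLM$ marks.

Consider a round trip $T=[x_-,x_+]$ during which its band contains no fold of $\{F_y=0\}$ and fewer than $L/8$ marks. We claim that

$$\int_T|a(x)|\,\mathbf 1\{(x,z(x))\text{ lies in the band}\}\,dx\ge t/6. \tag{8}$$

The function $\psi_\zeta(x_-,\cdot)$ has at most $Cd$ zeros. By Rolle's theorem, so has $\psi(x_-,\cdot)$. This constant does not depend on $C_0$, so we can choose $C_0$ such that these zeros meet at most $L/4$ windows. The marks meet at most $L/4$ windows as well. Fix any of the remaining windows, of which there are at least $L/2$.

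On both of its edges, $\psi$ and $\psi_\zeta$ are analytic in $x$, nonzero at $x_-$ and free of isolated zeros in $T$. So they do not vanish on these edges during $T$.

Nor does $\psi_\zeta$ vanish anywhere in $T\times\text{window}$. A zero with smallest $x$ would lie off the left, upper and lower sides of this rectangle and would not be a fold. The implicit function theorem would then continue it to the left, which is a contradiction.

Thus $\psi$ is monotone in $\zeta$ and has one sign on the whole rectangle. Suppose it is positive; the other case is symmetric. During the round trip, $z-\varphi$ passes downward through the middle third of the window. While it is in that third, $g-\varphi$ is in the window, and (6) gives

$$(z-\varphi)'=\psi(x,g-\varphi)+a\ge a.$$

This passage uses at least $\eta$ of $\int|a|$. Different windows use disjoint times, so the total is at least $L\eta/2=t/6$. This proves (8).

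Every round trip therefore has a fold in its band, has at least $L/8$ marks, or satisfies (8). Each point lies in at most 27 bands, and each time lies in at most two round trips of a given band. The number of round trips is at most

$$CM+\frac{CLM}{L/8}+\frac Ct\int_0^1|a|\le CM.$$

The same argument, with $G$ in place of $F$, bounds the crossings made by $\tilde z$.

**Step 5: comparing the two solutions.** Cut $[0,1]$ at all event times and at an interior point of every crossing by $z$ or $\tilde z$. Add cuts so that $\int(|a|+|\tilde a|)\le t$ between consecutive cuts. This takes at most $CM$ cuts.

Let $T$ be an open interval between consecutive cuts, and put $w=z-\tilde z$. We show that $w$ cannot pass through $[-8t,8t]$ in both directions within $T$.

Suppose first that $z$ comes within $3t$ of a guide $\varphi$ during $T$. This guide is defined throughout $T$, and $T$ contains no crossing, so $|z-\varphi|<4t$ on $T$. If $w$ passed through $[-8t,8t]$, then $\tilde z$ would cross a band of $\varphi$, which is impossible. The same holds with $z$ and $\tilde z$ interchanged.

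Otherwise, the closed tubes of vertical half-width $2t$ about $z$ and $\tilde z$ avoid all three curves over $T$. Then $F_y$ has one sign on the tube about $z$, and $(F_j-G_j)(x,h(x))$ has one sign on $T$. Suppose the latter is positive. Then

$$w'\ge F(x,g)-F(x,h)+a-\tilde a.$$

The difference $F(x,g)-F(x,h)$ is nonnegative when $w\in[2\eta,3t/2]$ if $F_y>0$, and when $w\in[-3t/2,-2\eta]$ if $F_y<0$. Either interval has length greater than $t$, so $w$ cannot pass through it downward. If $F_j-G_j$ is negative along $h$, the same reasoning excludes an upward passage.

Since $|w-(g-h)|\le2\eta<t$, an alternating sequence for $g-h$ at level $9t$ has at most two points in each $T$. Counting the cuts as well gives $A_{9t}(g-h)\le CM$. ∎

### A.2 Proof of Theorem 2

Identify functions with their vectors of values at the design points. A set $I$ of coordinates is *$\gamma$-shattered* by $\mathcal A\subset\mathbb R^n$ at levels $(l_i)$ if, for every $I'\subset I$, some $u\in\mathcal A$ has $u_i\ge l_i+\gamma$ on $I'$ and $u_i\le l_i$ on $I\setminus I'$.

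Take $I'$ to be every second element of $I$, and then its complement, and subtract the two resulting functions. By Theorem 1, a set that is $\gamma$-shattered by $\mathcal G(d,s,\delta)$ has size at most

$$C\{d^2+(\Delta/\gamma)^{1/s}\}. \tag{9}$$

This bound is preserved by translating the class and by clipping its coordinates to an interval.

Call two vectors *$(t,\beta)$-close* if they differ by more than $t$ on at most a fraction $\beta$ of the coordinates. The next lemma adapts the splitting argument of Mendelson and Vershynin (2003). Its use at many scales, to remove a logarithm, is in the spirit of Rudelson and Vershynin (2006).

**Lemma 2** Let $\mathcal A\subset[-B,B]^n$, $0<t\le B$ and $0<\beta\le1$. Let $v\ge1$ bound the size of the $\gamma$-shattered sets for $\gamma=ct/\log(e/\beta)$, where $c$ is a small absolute constant. Then $\mathcal A$ can be partitioned into at most $\exp\{Cv\log(eB/(t\beta))\}$ cells of pairwise $(t,\beta)$-close vectors.

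*Proof.* It suffices to bound the size $Z\ge2$ of a finite subset with no $(t,\beta)$-close pair. A maximal such subset for $(t/2,\beta/2)$ then gives the partition.

By Chernoff's inequality, there is a list of $m=\lceil17\beta^{-1}\log Z\rceil$ coordinates on which every pair differs by more than $t$ in at least $\beta m/2$ places. Put $\gamma=t/(2\lceil\log_2(16/\beta)\rceil)$.

Let $\mathcal B$ be any collection of at least two of the $Z$ vectors, and draw $u,u'$ independently and uniformly from $\mathcal B$. Some listed coordinate $i$ has $P(|u_i-u_i'|>t)\ge\beta/4$. If $a$ is a median of $u_i$, we may assume by symmetry that $P(u_i>a+t/2)\ge\beta/16$.

The probabilities $\pi_l=P(u_i>l\gamma)$, for integers $l$ with $a\le l\gamma\le a+t/2$, lie in $[\beta/16,1/2]$. By the choice of $\gamma$, two consecutive ones satisfy $\pi_{l+1}\ge\pi_l/2$. The disjoint nonempty sets $\mathcal B_-=\{u_i\le l\gamma\}$ and $\mathcal B_+=\{u_i\ge(l+1)\gamma\}$ then satisfy

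$$\sqrt{|\mathcal B_-|}+\sqrt{|\mathcal B_+|}\ge\big(\sqrt{1-\pi_l}+\sqrt{\pi_l/2}\big)\sqrt{|\mathcal B|}\ge\sqrt{|\mathcal B|}.$$

Let $T(\mathcal B)$ count the pairs consisting of a set of listed coordinates and levels in $\gamma\mathbb Z$ at which $\mathcal B$ shatters that set. The empty pair is included. A pair shattered by both $\mathcal B_-$ and $\mathcal B_+$ does not involve $i$. Adjoining $i$ at level $l\gamma$ gives a pair shattered by $\mathcal B$ and by neither subset. Hence $T(\mathcal B)\ge T(\mathcal B_-)+T(\mathcal B_+)$, and induction gives $T(\mathcal B)\ge\sqrt{|\mathcal B|}$. It follows that

$$\sqrt Z\le\sum_{j\le v}\binom mj\Big(\frac{3B}\gamma\Big)^j\le\Big\{\frac{3eB\max(m,v)}{\gamma v}\Big\}^v.$$

Thus $X=v^{-1}\log Z$ satisfies $X\le2\log\{C(1+X)B/(\gamma\beta)\}$, which implies $X\le C\log\{eB/(t\beta)\}$. ∎

**Lemma 3** Put $\ell=\log(e+n/d^2)$. For $r\ge t>0$, the intersection of $\mathcal G(d,s,\delta)$ with any $\|\cdot\|_n$-ball of radius $r$ can be covered by at most

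$$\exp\big[C\{d^2\ell+d^2\log(r/t)+(\Delta/t)^{1/s}\}\big]$$

balls of radius $t$.

*Proof.* If $d^2\ge n$, a volume comparison suffices. Otherwise put

$$H=\ell+d^{-2}(\Delta/t)^{1/s},\qquad J=\lceil(2S+2)\log_2(2H)\rceil,\qquad t_j=2^jt.$$

Let $\beta_j=8^{-j}$ for $j<J$, and $\beta_J=8^{-J}d^2/n$. Subtract the centre of the ball and clip at $\pm r\sqrt n/d$. The clipping changes at most $d^2$ coordinates of each vector.

Apply Lemma 2 to the clipped vectors with $(t_J,\beta_J)$, enlarging $B$ to $t_J$ if necessary. The shattering scale is at least $c2^Jt/(J+\ell)\ge ctH^S$, so (9) is at most $Cd^2$. The logarithm of the number of cells is at most $Cd^2\{\ell+J+\log(r/t)\}$.

Now refine the partition for $j=J-1,\dots,0$. In a cell of pairwise $(t_{j+1},\beta_{j+1})$-close vectors, subtract one member, clip at $\pm t_{j+1}$, and apply Lemma 2 with $(t_j,\beta_j/2)$. Undoing this clipping leaves the members of each new cell $(t_j,\beta_j)$-close, because $\beta_j/2+2\beta_{j+1}\le\beta_j$. By (9), all the refinements increase the logarithm of the number of cells by at most

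$$C\sum_{j<J}(j+1)\Big[d^2+d^2H\{(j+1)2^{-j}\}^{1/s}\Big]\le Cd^2(J^2+H)\le Cd^2H.$$

Two members of a final cell differ by more than $t_J$ on at most $d^2$ coordinates. The other coordinates contribute at most $t^2+\sum_{j<J}t_{j+1}^2\beta_j\le9t^2$ to their squared distance.

Before the first clipping, their difference is therefore the sum of a vector of norm at most $3t$ and a $3d^2$-sparse vector of norm at most $2r$. Such sparse vectors are covered by $\exp[Cd^2\{\ell+\log(r/t)\}]$ balls of radius $t$, by choosing the support and comparing volumes. We obtain a cover of radius $4t$, and replacing $t$ by $t/4$ finishes the proof. ∎

**Selection among the nets.** For $\mu\in\mathcal M$ and $j\ge1$, a ball of radius $j\rho_\mu$ contains at most $\exp\{CD_\mu\log(ej)\}$ points of $\mathcal S_\mu$. If $D_\mu<n$, this follows from Lemma 3 with $t=\rho_\mu/2$, since $(\Delta/\rho_\mu)^{1/s}\le N$. If $D_\mu=n$, it follows by volume comparison. Summing over shells gives

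$$\sum_{u\in\mathcal S_\mu}\exp\{-n\|u-g\|_n^2/(32\sigma^2)\}\le e^{CD_\mu}. \tag{10}$$

With the Euclidean inner product on $\mathbb R^n$, define

$$Z=\sup_{\mu\in\mathcal M,\ u\in\mathcal S_\mu}\Big\{2\langle\varepsilon,u-g\rangle-\frac n2\|u-g\|_n^2-\Lambda\sigma^2D_\mu\Big\}.$$

Assumption (II) and (10) give $\mathrm E\,e^{Z/(8\sigma^2)}\le\sum_\mu e^{(C-\Lambda/8)D_\mu}$. We have $|\mathcal M|\le Cn^3$ and $D_\mu\ge c\log(en)$, so this sum is at most 1 for large $\Lambda$. Hence $\mathrm EZ\le0$.

For any $u\in\mathcal S_\mu$, definition (4) implies

$$\frac n2\|\widehat g-g\|_n^2\le n\|u-g\|_n^2-2\langle\varepsilon,u-g\rangle+\Lambda\sigma^2D_\mu+Z.$$

Given $h\in\mathcal G(\mu)$, choose $u$ within $\rho_\mu$ of $h$ and take expectations. This proves the theorem for triples in $\mathcal M$.

**Triples outside the grid.** A model with $d=n$ has $D_\mu=n$, and it matches any function at the design points by polynomial interpolation. So the risk is always at most $C\sigma^2$. We may therefore assume that $D_n(d,s,\delta)\le cn$ for a small $c$.

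Let $s'$ be the largest grid value not exceeding $s$, and let $d'=d+S$. Subtract from $R$ its Taylor polynomial of degree $k$ at 0, and add the derivative of that polynomial to $F$. This shows that $\mathcal G(d,s,\delta)\subset\mathcal G(d',s',\delta)$.

Since $s-s'\le1/\log(en)$ and $d,N\le n$, the new quantities in (3) satisfy $\Delta'\le C\Delta$ and $N'\le C(1+N)$. Increase $\delta$ until $N'$ is a positive integer. For small $c$, the resulting triple lies in $\mathcal M$ and has $D_\mu\le CD_n(d,s,\delta)$. ∎

### A.3 Proof of Theorem 3

For $1\le\ell\le n$, there is a finite set of $\ell$-sparse Gaussian mean vectors on which the minimax risk in $\|\cdot\|_n^2$ is at least $c\sigma^2\ell\log(en/\ell)/n$ (Birgé and Massart, 2001). The minimax risk on a finite set is invariant under translation and continuous in the vectors.

Apply Example 3 with $\ell=\min\{n,\lfloor(m^2-1)/4\rfloor\}$, or with $\ell=1$ if $d<9$. For every design with distinct points, this gives the lower bound

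$$c\,\frac{\sigma^2}n\min\{n,\ d^2\log(e+n/d^2)\}. \tag{11}$$

It remains to obtain $c\sigma^2\min(n,N)/n$ for $x_i=i/n$. Let $b$ be the largest multiple of $K$ not exceeding $\min(N,n/11)$. If $b=0$, then $\min(n,N)\le11d$, and (11) suffices. Otherwise $b\ge\min(n,N)/22$. Put

$$T=11b,\qquad\alpha=c_1\sigma\sqrt{b/n},\qquad g_\omega(x)=\alpha\gamma_\omega(Tx),\qquad F(y)=\alpha Tf(y/\alpha).$$

By (H1), the function $R$ associated with $g_\omega$ satisfies

$$[R]_s\le C\alpha T^sd^{-|s-1|}\le Cc_1\sigma n^{-1/2}N^{s+1/2}d^{-|s-1|}=Cc_1\delta.$$

Thus $g_\omega\in\mathcal G(d,s,\delta)$ for a small constant $c_1\le1$.

Since $T\le n$, each rescaled block contains at most $8n/T$ design points, and its middle interval contains at least $n/(2T)$. By (H2), changing one bit gives Kullback–Leibler divergence at most $c_1^2$. Also, $\|g_\omega-g_{\omega'}\|_n^2$ is at least $\alpha^2/(2T)$ times the Hamming distance between $\omega$ and $\omega'$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a constant multiple of $b\alpha^2/T$, which is of order $\sigma^2b/n$. Together with (11), this proves the theorem. ∎

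### A.4 Proof of Theorem 4

The minimax risk over $\{0,\sigma\}^n$ is at least $c\sigma^2$. It therefore suffices to approximate every vertex of this cube.

For (a), we superpose homoclinic pulses in the classical way. Put $u_i(x)=\operatorname{sech}\{\lambda(x-x_i)\}$, so that $u_i''=\lambda^2(u_i-2u_i^3)$. For $I\subset\{1,\dots,n\}$, the function $g=\sigma\sum_{i\in I}u_i$ solves the stated equation with

$$r=2\sigma\lambda^2\Big\{\Big(\sum_{i\in I}u_i\Big)^3-\sum_{i\in I}u_i^3\Big\}.$$

Every term of $r$ contains two pulses with different centres. Hence $r$ and its first $S$ derivatives tend to zero uniformly as $\lambda\to\infty$. In the same limit, $|g|\le2\sigma$ eventually and $g(x_i)\to\sigma\mathbf 1\{i\in I\}$. One large $\lambda$ serves all $I$.

For (b), the points of almost every design are linearly independent over the rationals. By Kronecker's theorem, the vectors $(\sigma\sin\lambda x_i)_{i\le n}$ are then dense in $[-\sigma,\sigma]^n$. ∎

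### A.5 Proof of the Corollaries

**Corollary 1.** If $D_n=n$, use the fact that the least-squares error is at most $2\|\varepsilon\|_n$. Otherwise, Lemma 3 bounds the entropy integral of the ball of radius $r$ about $g$ by

$$\Psi(r)=C_s\big\{rd\sqrt{\log(e+n/d^2)}+\Delta^{1/(2s)}r^{1-1/(2s)}\big\}.$$

The same bound holds for the closure. We use Theorem 9.1 of van de Geer (2000): if $\Psi(r)/r^2$ is nonincreasing and $\sqrt n\,r_0^2\ge C\sigma\Psi(r_0)$, then the error exceeds any $r\ge r_0$ with probability at most $Ce^{-cnr^2/\sigma^2}$. The condition holds when $r_0$ is a sufficiently large multiple of $\sigma\sqrt{D_n/n}$. Integrating the tail gives the result. ∎

**Corollary 2.** We use the standard conversion from sequential prediction to estimation. If $D_n=n$, take $\widetilde g=0$. Otherwise put $\rho=\sigma\sqrt{D_n/n}$ and regard the prediction point as $x_{n+1}$.

Fix a uniformly dense sequence in $\mathcal G(d,s,\delta)$. From its members with $\|h\|_{n+1}\le2\sigma$, greedily select a maximal $\rho$-separated subset, and clip these functions to $[-\sigma,\sigma]$. The resulting set depends symmetrically on $x_1,\dots,x_{n+1}$ and contains a function within $2\rho$ of $g$. By Lemma 3, it has at most $e^{CD_n}$ elements.

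Let $f_i$ be its exponentially weighted average based on the first $i-1$ responses, with learning rate $1/(8\sigma^2)$. For squared loss, the cumulative regret of this rule is at most $8\sigma^2$ times the logarithm of the number of functions (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Taking expectations gives

$$\sum_{i=1}^{n+1}\mathrm E\{f_i(x_i)-g(x_i)\}^2\le C\sigma^2D_n.$$

Exchanging $x_i$ and $x_{n+1}$ leaves $f_i$ unchanged, so each summand equals $\mathrm E\{f_i(x_{n+1})-g(x_{n+1})\}^2$. Set $\widetilde g(x_{n+1})=(n+1)^{-1}\sum_if_i(x_{n+1})$ and apply Jensen's inequality. ∎

**Corollary 3.** Constants may now depend on $\mathcal F$. Perform Step 1 of Section A.1 with $d=1$. Extend $F$ and $G$ to all real $y$ by clipping $y$ to a compact subinterval of $\mathcal Y$ that contains both ranges. Treating the clipping levels and the polynomial coefficients as parameters, all $F_j$ and $G_j$ belong to one definable family.

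We use the monotonicity, $C^1$ cell decomposition and uniform finiteness theorems for definable families (van den Dries, 1998, Chapters 3 and 7). They cut each strip, by at most $C$ vertical lines and $C$ continuously differentiable arcs, into open cells with the following property. On each cell, $F_j$ is weakly monotone in $y$ in a fixed direction, and $F_j-G_j$ has constant sign or vanishes. Take the positions of these lines as event times and all these arcs as guides. There are at most $Cm\le CM$ guides, and at most $C$ at any time.

For Step 4, uniform finiteness shows that, at each $x$, the function $\psi(x,\cdot)$ takes both signs in at most $C$ windows, whatever $L$ is. Choose the constant $L$ so that these are at most half of the windows.

For each window, the set of $x$ at which $\psi\ge0$ throughout the window has at most $C$ boundary points. The same is true for $\psi\le0$. Use these boundary points as marks, so that there are at most $CM$ marks. In a round trip without marks, $\psi$ keeps one weak sign on each of at least $L/2$ windows, and (8) follows as before.

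Step 5 needs only weak inequalities. Hence (5) holds with $d=1$.

Finally, enlarge $\mathcal F$ by adding to its members all polynomials in $x$ of degree less than $S$. Apply Section A.2 to this family, with $d=1$ throughout and one additional unrestricted model having $D_\mu=n$. This gives the stated risk bound. ∎
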